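# The turnstile complexity of regression for every symmetric norm

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the memory needed for linear regression when an $n\times d$ matrix receives entrywise turnstile updates and the residual is measured in an arbitrary symmetric norm. Let $\phi(t)$ be the norm of a vector with $t$ ones, and let

$$R=\max_{1\le t\le k\le n}\ \min\Big\{k,\ \frac{d\,k\,\phi(t)^2}{t\,\phi(k)^2}\Big\}.$$

Up to factors $\operatorname{poly}(\log n,1/\varepsilon)$, a $(1+\varepsilon)$-approximation takes $dR$ bits. The lower bound holds for each individual norm and for all one-pass algorithms. The upper bound uses a linear sketch that depends on the norm only through its size. From it we compute, in polynomial time, a convex function that approximates the loss at every parameter vector.

For $\ell_p$ regression with $p>2$ the answer is $\min\{nd,\,d^2n^{1-2/p}\}$, and the sketch also yields a coreset of $\tilde O(d^{p/2}/\varepsilon^2)$ rows. For some other norms, regression costs only $d^{3/2}$ times as much as estimating the norm of one vector.

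## 1 Introduction

A regression problem with many rows is usually compressed before it is solved. A *coreset* keeps a few reweighted rows. A *linear sketch* keeps $\Psi A$ for a random matrix $\Psi$ drawn without looking at the data. Sketches can be maintained in a *turnstile stream*, where each update adds a positive or negative number to one entry of $A$. Accurate estimates from a sketch, however, often use medians or other order statistics, which make the compressed problem non-convex.

Munteanu and Omlor (2024a) asked whether turnstile updates, small size, $(1\pm\varepsilon)$ error and convexity can be had together. They achieved this for $\ell_p$ and related losses with $p\le2$, by extracting perturbed rows from a sketch. Their sketch size contains large powers of $d$. They identify the obstacle to reducing it: rows cannot be reweighted once they have been sketched. For $p>2$ they note that the sketch must grow like $n^{1-2/p}$, although the final sample could be small.

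We study the class of all *symmetric norms*, those invariant under permutations and sign changes of the coordinates. It contains the $\ell_p$, Orlicz, Lorentz and top-$q$ norms. Błasiok et al. (2017) found the streaming complexity of every such norm on a single vector. Applying their sketch to $d$ columns and repeating it $\tilde O(d)$ times solves regression. This multiplies the space by $d^2$ and leaves a non-convex problem.

> **Question 1:** *For a given symmetric norm, how much memory does turnstile regression require? Can this amount be attained with a convex reduced problem?*

The answer is governed by one number.

**Definition 1.1.** For a symmetric norm $\|\cdot\|_X$ on $\mathbb R^n$ and $d\le n$, let $\phi(t)=\|e_1+\dots+e_t\|_X$ and

$$R_X(d)=\max_{1\le t\le k\le n}\ \min\Big\{k,\ \frac{d\,k\,\phi(t)^2}{t\,\phi(k)^2}\Big\}.$$

Informally, the second term counts the sketch rows needed to learn a $d$-dimensional signal that is carried by $t$ rows and hidden among $k$ noisy rows. The first term is the price of recovering all $k$ rows.

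Throughout, entries and updates are integers bounded by a fixed, sufficiently large power of $n$. We set $L=\lceil\log_2 n\rceil$, and $\tilde O$ hides powers of $L$.

### 1.1 Our contributions

1) We give a linear sketch with $\tilde O(R_X(d)/\varepsilon^7)$ rows from which a convex $(1\pm\varepsilon)$-approximation of $x\mapsto\|Ax\|_X$ is computed in polynomial time (Theorem 3.1). The norm may be chosen after the stream has ended, among all norms that fit the budget.

2) For $\ell_p$ with $p>2$, we extract a coreset of $\tilde O(d^{p/2}/\varepsilon^2)$ perturbed rows from the same sketch (Theorem 3.2).

3) For every symmetric norm, we prove that constant-factor regression needs $\Omega(dR_X(d)/L^2)$ bits (Theorem 3.3).

This answers both parts of Question 1. The table gives examples in bits, for constant $\varepsilon$ and up to logarithmic factors.

| Norm | One vector (known) | Regression |
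|---|---|---|
| $\ell_p$, $1\le p\le 2$ | $1$ | $d^2$ |
| $\ell_p$, $p>2$ | $n^{1-2/p}$ | $\min\{nd,\ d^2n^{1-2/p}\}$ |
| top-$q$ norm | $n/q$ | $\min\{nd,\ d^2n/q\}$ |
| its dual, $\max\{\lVert y\rVert_\infty,\lVert y\rVert_1/q\}$ | $q$ | $\min\{nd,\ d^2+qd^{3/2}\}$ |

The last line shows that repeating an optimal single-vector sketch can waste a factor $\sqrt d$, even when decoding time is unlimited.

### 1.2 Comparison to related work

For regression in general symmetric norms, Song et al. (2019) gave a linear sketch with an efficient solver. Its approximation factor is $\tilde O(\sqrt d)$ times a concentration modulus of the norm.

For $\ell_2$, tight space bounds are due to Clarkson and Woodruff (2009). For $p<2$, stable sketches with a median estimator have near-linear size (Indyk, 2006), and Li et al. (2023) give an efficient regression solver when $1<p<2$. The convex reduction of Munteanu and Omlor (2024a) has an overhead of $\tilde O(d^{5/2}/\varepsilon)$ on top of the sample size at $p=1$. It also covers asymmetric losses, which we do not treat.

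For $p>2$, Woodruff and Zhang (2013) use $\tilde O(n^{1-2/p})\operatorname{poly}(d)$ rows and incur distortion polynomial in $d$. The lower bounds of Bar-Yossef et al. (2004) and Ganguly and Woodruff (2018) concern a single vector. We know of no earlier lower bound for regression that multiplies $n^{1-2/p}$ by $d^2$.

We build on several earlier ideas.

- Heavy hitters on nested subsamples come from Indyk and Woodruff (2005).
- Sampling analyses by entropy estimates and repeated halving go back to Bourgain et al. (1989) and Talagrand (1990). Munteanu and Omlor (2024b) and Jambulapati et al. (2024) use $\ell_2$ leverage scores in such estimates.
- Iterated outlier removal was studied by Dunagan and Vempala (2004).
- Greedy row selection and Lemma B.1 are due to Woodruff and Yasuda (2022).
- Andoni et al. (2017) reduce symmetric norms to top-$t$ norms.
- Our last decoding step is related to the Dantzig selector (Candès and Tao, 2007) and the debiased Lasso (Zhang and Zhang, 2014).
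- The lower bound extends the Hellinger distance method of Bar-Yossef et al. (2004).

## 2 Algorithms and technical overview

Let $\|y\|_{(t)}$ be the sum of the $t$ largest values $|y_i|$, and let $y_{-t}$ be $y$ with those entries set to zero. Our main task is to approximate all the norms $\|Ax\|_{(t)}$ by convex functions.

For a set $Q$ of rows, let $\Sigma_Q=A_Q^\top A_Q$. For a positive semidefinite matrix $M$ and a row vector $a$, write

$$\|x\|_M=\sqrt{x^\top Mx},\qquad |a|_M=\sup\{|ax|:\|x\|_M\le1\}\in[0,\infty].$$

We call $Q$ *$\alpha$-flat* if $|a_i|_{\Sigma_Q}^2\le\alpha$ for all $i\in Q$. This says that all leverage scores of $A_Q$ are at most $\alpha$.

Fix an integer budget $R\in[d,n]$ and let $\theta=d/R$. A decoding parameter $\nu\in[\theta,1]$ equals $1$ everywhere except in Theorem 3.2. Set

$$\eta=\frac{c_1\varepsilon}{L^2},\quad \beta=\frac{c_2\eta^4}{L^6},\quad D=\frac{c_3dL}{\nu\beta},\quad T=\frac D\eta,\quad h=\frac{c_4RL^2}{\beta\eta},\quad r=\Big\lceil\frac{c_5hL}{\eta^2}\Big\rceil.$$

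Here $c_1,c_2$ are small constants and $c_3\ll c_4\ll c_5$ are large ones. If $r\ge n$ we store $A$ itself, so assume $r<n$.

**The sketch.** Let $I_0=[n]$. For $j<12L$, let $I_{j+1}$ keep each element of $I_j$ independently with probability $1/2$. To each $A_{I_j}$ we apply four independent maps:

- two random sign matrices $S',S$ with $r$ rows, scaled by $r^{-1/2}$;
- two CountSketches (Charikar et al., 2004) with $r$ buckets and $\Theta(L)$ repetitions.

In each repetition, a CountSketch adds every row, with a random sign, to one random bucket. In total there are $O(rL^2)=\tilde O(R/\varepsilon^7)$ rows.

### 2.1 Idea 1: confining the noise to a flat set

A known small set of rows can be eliminated from a dense sketch by a projection, without knowing the values of those rows. We eliminate rows until the rest is flat. This can take many adaptive rounds. One sketch suffices because the process never enters a flat set that is fixed in advance.

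> **Algorithm 1: Isolating heavy rows.**
>
> *Input:* the sketches of $A_I$ at one level, and a set $J\subseteq I$.
>
> 1. Set $H=I\setminus J$. For the current $H$, define $\tilde\Sigma$ by $\|x\|_{\tilde\Sigma}=\min_{z\in\mathbb R^H}\|S'(A_Ix-z)\|_2$.
> 2. For $i\in I\setminus H$, take the median of $|b|_{\tilde\Sigma}$ over the buckets $b$ that contain $i$ in the first CountSketch. While some median exceeds $\sqrt\theta/2$, add that $i$ to $H$ and recompute.
> 3. Let $C=I\setminus H$. Let $P$ project onto the orthogonal complement of the columns $S_H$. Define $\Phi g=(S_H^+g,\ S_C^\top Pg)\in\mathbb R^H\times\mathbb R^C$.
> 4. Return $C$, $\tilde\Sigma$, $E=\Phi S-\mathrm{Id}$, and $\tilde A=\Phi SA_I=A_I+EA_I$.

The error $EA_I$ depends only on the flat set $C$. Vectors of small $\ell_1$ norm in the column space of $A_C$ form a set of small Gaussian width. This is the source of the exponent $3/2$ in the table.

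### 2.2 Idea 2: reweighting only a few rows

The reweightings we need have a special form. All rows of $C$ get the same weight, and a few selected rows get a larger one. Such a reweighting can be simulated from $\tilde\Sigma$ and $\tilde A$. We select the rows greedily and halve the others.

> **Algorithm 2: Sampling by halving.**
>
> Set $J_0=[n]$. For $j=0,\dots,12L-1$:
>
> 1. Run Algorithm 1 on $(I_j,J_j)$.
> 2. Start with $K=\emptyset$ and maintain $\tilde M=\theta\tilde\Sigma+\nu\tilde A_K^\top\tilde A_K$. While some $i\in J_j\setminus K$ has $|\tilde a_i|_{\tilde M}>\sqrt\beta$, add it to $K$.
> 3. Set $K_j=K$, $U_j=J_j\setminus K_j$ and $J_{j+1}=U_j\cap I_{j+1}$.
> 4. For $i\in K_j$, find the first repetition of the second CountSketch in which $i$ collides with no other row of $I_j\setminus U_j$. Let $\hat a_i$ be that bucket, multiplied by the sign of $i$.

Let $w^j$ give weight $2^{j'}$ to $K_{j'}$ for $j'<j$, weight $2^j$ to $J_j$, and weight zero to all other rows. The weighted top-$t$ seminorm is

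$$\|y\|_{w,t}=\min_{s\ge0}\Big(ts+\sum_iw_i(|y_i|-s)_+\Big)=\max\Big\{\sum_i\gamma_i|y_i|:\ 0\le\gamma\le w,\ \sum_i\gamma_i\le t\Big\}.\tag{1}$$

### 2.3 Idea 3: a convex correction at the last level

Halving preserves the top-$t$ norm while $t/2^j\ge T$. Let $j=j(t)$ be the largest such level, or $0$ if there is none. Let $J=J_j$ and $k=\lceil t/2^j\rceil$.

At this level we use all rows of $J$. Large coordinates of $Ax$ add noise to the estimates of the others. Removing them by thresholding would destroy convexity, so we let a penalized auxiliary vector $z\in\mathbb R^J$ cancel them.

Restrict $E$ to $J\times J$, and let $\|v\|_{[k]}=\sqrt k\max_{|Q|\le k}\|v_Q\|_2$, which is at least $\|v\|_{(k)}$. Put

$$\rho(x,z)=\tilde A_Jx-(\mathrm{Id}+E)z.$$

Let $\hat y(x,z)$ equal $z+\rho(x,z)$ on $J$, and $\hat a_ix$ on $K_0\cup\dots\cup K_{j-1}$. Our estimator is

$$F_t(x)=\min_{z\in\mathbb R^J}\ \|\hat y(x,z)\|_{w^j,t}+2^{j+1}\eta\big(\|z\|_1+\|\rho(x,z)\|_{[k]}\big).\tag{2}$$

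This is a partial minimum of a seminorm, so it is a seminorm. Its epigraph is described by polynomially many linear and second-order cone constraints.

**Theorem 2.1.** *Algorithms 1 and 2 run in polynomial time. With probability at least $1-1/n$, for all $t\in[n]$ and all $x\in\mathbb R^d$,*

$$\big|F_t(x)-\|Ax\|_{(t)}\big|\le\varepsilon\,W_t(Ax),$$

*where, with $m=\max\{t,R\}$,*

$$W_t(y)=\|y\|_{(t)}+\sqrt{\theta t}\,\Big(\frac{\|y\|_{(m)}}{\sqrt m}+\|y_{-m}\|_2\Big).$$

### 2.4 Space and randomness

Before scaling, the sketching matrix has entries in $\{0,\pm1\}$. Each sketch row therefore takes $O(dL)$ bits.

Random bits are not charged in either the upper or the lower bound. There are only $n^{O(nd)}$ inputs, so the argument of Newman (1991) replaces the random bits non-uniformly by a seed of $O(L)$ bits. Space refers to the state kept during the stream. The decoder may use time and working memory polynomial in $n$.

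## 3 Applications

For a symmetric norm, define

$$F_X(x)=\min\big\{\|z\|_X:\ z_1\ge\dots\ge z_n\ge0,\ \ z_1+\dots+z_t\ge F_t(x)\text{ for all }t\big\}.\tag{3}$$

This function is convex in $x$.

**Theorem 3.1.** *For every integer $R\ge d$ there is a linear sketch with $\tilde O(R/\varepsilon^7)$ rows for which the following holds with probability at least $1-1/n$. For all symmetric norms with $R_X(d)<R$ and all $x\in\mathbb R^d$,*

$$F_X(x)=(1\pm\varepsilon)\|Ax\|_X.$$

*Consequently, a $(1+\varepsilon)$-approximate minimizer of $\|Ax-b\|_X$ can be found in one pass over a turnstile stream with $\tilde O(dR_X(d)/\varepsilon^7)$ bits. The running time is polynomial, given an evaluation oracle for the norm.*

For $\ell_p$ with $p>2$, the reduced problem can be taken to be a small instance of the original one.

**Theorem 3.2.** *Fix $2<p<\infty$. From the sketch with $\tilde O(dn^{1-2/p}/\varepsilon^7)$ rows one can compute, in polynomial time, $\tilde O(d^{p/2}/\varepsilon^2)$ rows $\tilde a_i$ and weights $w_i\geq0$ such that, with probability $1-O(1/n)$,*

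$$\sum_iw_i|\tilde a_ix|^p=(1\pm\varepsilon)\|Ax\|_p^p\qquad\text{for all }x.$$

### 3.1 Idea 4: a solution reveals a planted direction

For the lower bound, we add a rank-one signal with a random direction $u\in\{\pm1\}^d$ to $t$ out of $k$ noisy rows. The noisy rows force a good solution to be short. The planted rows force it to correlate with $u$. A solution thus carries about $d$ bits of information on $u$. We show that a memory of $s$ bits can supply only about $s/R_X(d)$ of them.

**Theorem 3.3.** *Let $\|\cdot\|_X$ be a symmetric norm on $\mathbb R^n$, let $d\le n$, and let $\kappa\ge1$. Every one-pass turnstile algorithm that returns a $\kappa$-approximate minimizer of $\|Ax-b\|_X$ with probability at least $2/3$ uses*

$$\Omega\Big(\frac{d\,R_X(d)}{\kappa^4L^2}\Big)$$

*bits. For $\ell_p$ with fixed $p<\infty$, the factor $L^2$ can be omitted.*

The table in Section 1.1 follows by evaluating Definition 1.1.

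- For $p\le2$, the ratio $\phi(t)^2/t$ is non-decreasing, so $R_X(d)=d$.
- For $p>2$, the maximum is attained at $(t,k)=(1,n)$. For the top-$q$ norm, it is attained at $(q,n)$.
- For the dual of the top-$q$ norm, $\phi(t)=\max\{1,t/q\}$. This gives $R_X(d)=\max_{q\le k\le n}\min\{k,\max\{d,dq^2/k\}\}=\Theta(\min\{n,d+q\sqrt d\})$.

## 4 Conclusion

The norms of the $n$ vectors $e_1+\dots+e_t$ determine the turnstile complexity of regression up to $\operatorname{poly}(\log n,1/\varepsilon)$ factors. Within the same factors, convexity and polynomial-time decoding cost no extra space.

We have not optimized the powers of $1/\varepsilon$ and $\log n$, and we make no claim of practical efficiency. The optimal dependence on $\varepsilon$ and on large $\kappa$ remains open. So does the complexity of estimating only the optimal cost, since our lower bound uses the returned solution.

## A Preliminaries

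The symbol $\lesssim$ hides constants that do not depend on $c_1,\dots,c_5$. "With high probability" (w.h.p.) means failure probability at most $n^{-10}$. We use $O(nL^2)$ such events in total. We write $\bar y$ for $y$ with every coordinate clipped to $[-1,1]$.

A symmetric norm is monotone in the absolute values of the coordinates. Averaging over permutations of the $t$ largest coordinates gives

$$\frac{\phi(t)}t\,\|y\|_{(t)}\le\|y\|_X.\tag{4}$$

By Ky Fan's dominance theorem, if $\|y\|_{(t)}\le\|z\|_{(t)}$ for all $t$, then $\|y\|_X\le\|z\|_X$.

We also use four standard facts (Ledoux and Talagrand, 1991; Vershynin, 2018).

- **Sign matrices.** A scaled random sign matrix with $O((m+L)/\delta^2)$ rows w.h.p. preserves squared Euclidean norms within $1\pm\delta$ on a fixed $m$-dimensional subspace. With $O(mL/\delta^2)$ rows it does so on all $m$-sparse vectors.
- **Maurey's lemma.** The absolutely convex hull of at most $n$ vectors of length at most $\sigma$ is covered by $\exp(O(L\sigma^2/\varrho^2))$ Euclidean balls of radius $\varrho$.
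- **Dual Sudakov inequality.** Let $b_1,\dots,b_n$ have length at most $\sigma$. A Euclidean ball of radius $\varrho$ is covered by $\exp(O(L\sigma^2\varrho^2/\delta^2))$ balls of radius $\delta$ in the seminorm $\max_i|\langle b_i,\cdot\rangle|$.
- **Talagrand's comparison inequality.** Let $\mathcal B$ be a bounded, origin-symmetric set. Let $\operatorname{rad}(\mathcal B)$ be its Euclidean radius and $\mathrm w(\mathcal B)=\mathbb E\sup_{v\in\mathcal B}\langle g,v\rangle$ its Gaussian width. If $\xi$ is a random vector with subgaussian norm at most $\sigma$, then with probability at least $1-2e^{-u^2}$,
$$\sup_{v\in\mathcal B}|\langle\xi,v\rangle|\lesssim\sigma\big(\mathrm w(\mathcal B)+u\operatorname{rad}(\mathcal B)\big).$$

## B Tools for the analysis

**Lemma B.1** (cf. Woodruff and Yasuda, 2022)**.** *Let $0<\alpha\le1$. Consider a sequence of distinct rows of $A$ in which each row $a$ satisfies $|a|_\Sigma^2\ge\alpha$, where $\Sigma$ is the Gram matrix of the earlier rows. The sequence has length $O(dL/\alpha)$. Consequently, every set of rows becomes $\alpha$-flat after $O(dL/\alpha)$ deletions.*

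*Proof.* Express the rows seen so far in a basis of the lattice of integer points in their span. Call the resulting integer matrix $B$.

A new row inside the span multiplies $\det(B^\top B)$ by $1+|a|_\Sigma^2$. For a new row outside the span, extend the lattice basis by one vector. The determinant is then multiplied by the square of a non-zero integer. This second case occurs at most $d$ times.

The determinant starts at $1$. It never exceeds the product of the non-zero eigenvalues of the Gram matrix, which is $n^{O(d)}$. This proves the first claim.

For the second, repeatedly delete a row whose current leverage score exceeds $\alpha$. Apply the first claim to the deleted rows in reverse order. ∎

**Lemma B.2.** *Let $Z$ contain each element of a fixed set $U$ independently with probability $\gamma$. Then w.h.p., for all $y=Ax$,*

$$\|\bar y_Z\|_2^2\le2\gamma\|\bar y_U\|_2^2+O(dL).$$

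*Proof.* The sets $Q=\{i\in U:|a_ix|>s\}$ are determined by the signs of $2n$ linear forms in $(x,s)$. There are thus $n^{O(d)}$ of them. By Chernoff's bound, w.h.p. they all satisfy $|Q\cap Z|\le2\gamma|Q|+O(dL)$. Integrate against $2s\,ds$ over $[0,1]$. ∎

## C Analysis of Algorithm 1

Fix $I$ and $J$ with $|I\setminus J|\le h/2$, independently of the four maps at this level.

**Lemma C.1.** *W.h.p. Algorithm 1 ends with $|H|\le h$, the set $C\subseteq J$ is $\theta$-flat, and $\|x\|_{\tilde\Sigma}=(1\pm0.1)\|A_Cx\|_2$ for all $x$.*

*Proof.* By Lemma B.1, we can fix a $\theta/25$-flat set $C^*\subseteq J$ such that $H^*=I\setminus C^*$ has size at most $h$. W.h.p., $S'$ preserves norms within $1\pm0.1$ on the fixed subspace $\operatorname{col}(A_I)+\mathbb R^{H^*}$. Hence

$$\|x\|_{\tilde\Sigma}=(1\pm0.1)\|A_{I\setminus H}x\|_2\qquad\text{for all }x\text{ and all }H\subseteq H^*.$$

In one repetition, let $\xi$ be the contribution of $C^*\setminus\{i\}$ to the bucket of $i$. Leverage scores sum to at most $d$, so $\mathbb E|\xi|^2_{\Sigma_{C^*}}\le d/r$.

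Call the repetition good for $i$ if $|\xi|_{\Sigma_{C^*}}\le\sqrt\theta/5$ and the bucket avoids $H^*\setminus\{i\}$. This has probability at least $1-(25R+h)/r\ge0.9$. So w.h.p. every $i$ has a majority of good repetitions.

If $H\subseteq H^*$, then $\Sigma_{I\setminus H}\succeq\Sigma_{C^*}$. Every good bucket $b=\pm a_i+\xi$ therefore satisfies

$$|b|_{\Sigma_{I\setminus H}}=|a_i|_{\Sigma_{I\setminus H}}\pm\sqrt\theta/5.$$

For $i\in C^*$, the median in step 2 is thus at most $0.4\sqrt\theta/0.9<\sqrt\theta/2$. By induction, $H\subseteq H^*$ throughout. At termination, every $i\in C$ has $|a_i|_{\Sigma_C}\le(0.55+0.2)\sqrt\theta$. ∎

Now condition on $H$, which is independent of $S$.

**Lemma C.2.** *Fix $k\le h$ and a bounded, origin-symmetric set $\mathcal B\subseteq\mathbb R^C$. W.h.p. $E$ vanishes on $\mathbb R^H$, and the following hold.*

*1) For all $v\in\mathbb R^I$, we have $\|Ev\|_{[k]}\le\eta(\|v\|_{[k]}+\|v\|_1)$.*

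*2) For all $v\in\mathcal B$ and all $Q\subseteq I$ with $|Q|\le k$,*

$$\|(Ev)_Q\|_2\le\eta\|v_Q\|_2+O(r^{-1/2})\big(\mathrm w(\mathcal B)+\sqrt{kL}\operatorname{rad}(\mathcal B)\big).$$

*Proof.* Let $\Gamma=S^\top S$. W.h.p., every principal submatrix of $\Gamma-\mathrm{Id}$ of order at most $3h$ has operator norm at most $\delta=\eta/4$. The definition of $\Phi$ then gives

$$E_{IH}=0,\qquad E_{HC}=\Gamma_{HH}^{-1}\Gamma_{HC},\qquad E_{CC}=\Gamma_{CC}-\mathrm{Id}-\Gamma_{CH}\Gamma_{HH}^{-1}\Gamma_{HC}.$$

So every submatrix of $E$ with at most $k$ rows and columns has norm at most $2\delta/(1-\delta)\le\eta$.

For 1), split $v$ into blocks of $k$ coordinates in order of decreasing magnitude. The Euclidean norms of the blocks after the first sum to at most $\|v\|_1/\sqrt k$. Apply the submatrix bound to each block.

For 2), the coordinates $v_Q$ contribute at most $\eta\|v_Q\|_2$. Fix a unit vector $a$ supported on $Q$. The vector

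$$\Phi^\top a=(S_H^+)^\top a_H+PS_Ca_C$$

depends only on the columns $S_{H\cup Q}$. On the event above, its length is at most $2$. Moreover,

$$\langle a,Ev_{C\setminus Q}\rangle=\langle S_{C\setminus Q}^\top\Phi^\top a,\ v_{C\setminus Q}\rangle.$$

Given $S_{H\cup Q}$, the first vector on the right has subgaussian norm $O(\|\Phi^\top a\|_2/\sqrt r)$. Apply Talagrand's inequality with $u=O(\sqrt{kL})$. Then take a union bound over all $Q$ and over a $1/2$-net of the unit vectors supported on $Q$. ∎

Apply part 2), for every $k\le h$, to the unit ball of $\operatorname{col}(A_C)$, whose width is at most $\sqrt d$. W.h.p., for all $x$ and all $|Q|\le h$,

$$\|(\tilde A-A)_Qx\|_2\le\eta\|A_Qx\|_2+O\Big(\sqrt{\frac{d+|Q|L}{r}}\Big)\|A_Cx\|_2.\tag{5}$$

## D Analysis of Algorithm 2

We first consider one level and drop its index. Let $M=\theta\Sigma_C+\nu\Sigma_K$.

**Lemma D.1.** *W.h.p. $|K|\le D$, and $|a_i|_M\le2\sqrt\beta$ for all $i\in U$.*

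*Proof.* As long as $|K|\le D$, inequality (5) and the choice of $r$ give

$$\sqrt\nu\,\|(\tilde A-A)_Kx\|_2\le0.1\|x\|_M,\qquad |(\tilde a_i-a_i)x|\le\eta|a_ix|+0.1\sqrt\beta\,\|x\|_M.$$

Together with Lemma C.1, the first bound yields $\|x\|_{\tilde M}=(1\pm0.2)\|x\|_M$. By the second, a row that passes the test has $|a_i|_M\ge\sqrt\beta/2$. A row that fails it has $|a_i|_M\le2\sqrt\beta$.

Since $M\succeq\nu\Sigma_K$, each row satisfies $|a_i|^2_{\Sigma_K}\ge\nu\beta/4$ when it is added. By Lemma B.1, the bound $|K|\le D$ persists after every addition. ∎

By induction over the levels, $|I_j\setminus U_j|\le12LD\le h/2$. This verifies the assumption of Appendix C. It also shows that step 4 finds a collision-free repetition w.h.p.

For the rest of this appendix, $\nu=1$. Write $M=\sum_{i\in J}\omega_ia_i^\top a_i$ with $\omega=\theta\mathbf 1_C+\mathbf 1_K\le2$. Define

$$f_s(y)=\sum_{i\in U}(|y_i|-s)_+,\qquad f^\lambda_s(y)=\sum_{i\in U}\lambda_i(|y_i|-s)_+.$$

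**Lemma D.2.** *Let $1\le k\le n$. Let $\mathcal Y$ be a fixed set of vectors $y=Ax$ with*

$$\|(y-\bar y)_J\|_1\le k,\qquad\sum_{i\in J}\omega_i\bar y_i^2\le6k.$$

*Let $\lambda_i\in[0,2]$ be independent with common mean $\mu\le1$. W.h.p., for all $y\in\mathcal Y$ and $s\in[0,1]$:*

*1) $f_s^\lambda(y)\ge\mu\min\{f_{s+\eta}(y),k\}-\eta k$.*

*2) If $f_s(y)\le k$, then $f^\lambda_{s+\eta}(y)\le\mu f_s(y)+\eta k$.*

*Proof.* **Nets.** Let $b_i=(M^+)^{1/2}a_i^\top$. Then $\sum_i\omega_ib_ib_i^\top\preceq\mathrm{Id}$, which implies $\|\omega_ib_i\|_2\le\sqrt2$. Splitting $y=(y-\bar y)+\bar y$ gives

$$M^{1/2}x=\sum_{i\in J}\omega_iy_ib_i\ \in\ k\cdot\operatorname{absconv}\{\omega_ib_i\}+\sqrt{6k}\,B_2,$$

where $B_2$ is the Euclidean unit ball. For $i\in U$ we have $y_i=\langle b_i,M^{1/2}x\rangle$ and $\|b_i\|_2\le2\sqrt\beta$. In particular, $\|y_U\|_\infty\le8\sqrt\beta\,k$.

Apply Maurey's lemma with $\varrho^2=k\delta/\sqrt\beta$. Then apply the dual Sudakov inequality to balls of radius $\varrho+\sqrt{6k}$. This gives a $\delta$-net $\mathcal N_\delta$ of $\mathcal Y$ in the seminorm $\|y_U\|_\infty$ with

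$$\log|\mathcal N_\delta|\lesssim L\Big(\frac{\sqrt\beta\,k}\delta+\frac{\beta k}{\delta^2}\Big).$$

We use the $O(L)$ scales $\delta=\eta/4,\eta/2,\dots$. They end with the net $\{0\}$ at the first scale that is at least $8\sqrt\beta\,k$.

**Chaining.** Let $\sigma(y)=\min\{s\ge0:f_s(y)\le k\}$. For a multiple $s'\in[0,2]$ of $\eta/4$, define

$$g(y,s')=\big(|y_U|-\max\{s',\sigma(y)\}\big)_+.$$

Then $\|g(y,s')\|_1=\min\{f_{s'}(y),k\}$. The function $\sigma$ is $1$-Lipschitz in the maximum norm, so $g(\cdot,s')$ is $2$-Lipschitz.

Link each point of $\mathcal N_\delta$ to a nearest point of the next net. Along a link, $g$ changes by $O(\delta)$ in $\ell_\infty$ and by at most $2k$ in $\ell_1$. It therefore changes by $O(\sqrt{k\delta})$ in $\ell_2$.

By Hoeffding's inequality and a union bound, w.h.p. every link changes $\sum_i(\lambda_i-\mu)g_i$ by

$$O\Big(\sqrt{k\delta\,(\log|\mathcal N_\delta|+L)}\Big)\lesssim k\sqrt{L(\sqrt\beta+\beta/\eta)}\lesssim kL^{1/2}\beta^{1/4}.$$

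Summing over the scales and using the choice of $\beta$, we get

$$\Big|\sum_i(\lambda_i-\mu)\,g_i(y',s')\Big|\le\eta k\qquad\text{for all }y'\in\mathcal N_{\eta/4}\text{ and all }s'.$$

**Rounding.** Given $y$ and $s$, take a nearest $y'\in\mathcal N_{\eta/4}$ and a grid value $s'\in[s+\eta/4,\,s+\eta/2]$. Coordinatewise on $U$,

$$(|y|-s-\eta)_+\le(|y'|-s')_+\le(|y|-s)_+.$$

Since $g(y',s')\le(|y'|-s')_+$, part 1) follows. If $f_s(y)\le k$, then $g(y',s')=(|y'|-s')_+$, and part 2) follows. ∎

### Proof of Theorem 2.1

The loops in both algorithms add one index at a time, and each step is rational linear algebra. So the running time is polynomial.

Fix $t$. If $Ax=0$, then $F_t(x)=0$. By homogeneity, it suffices to prove an error bound of $O(\eta L^2t)$ on the set

$$\mathcal Y=\{y=Ax:W_t(y)=t/2\}.$$

For $y\in\mathcal Y$, the definition of $W_t$ gives

$$\|y\|_{(t)}\le\frac t2,\qquad\|y\|_{(m)}\le\frac12\sqrt{\frac{mt}\theta},\qquad\|y_{-m}\|_2\le\frac12\sqrt{\frac t\theta}.\tag{6}$$

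Hence $\|\bar y\|_2^2\le m+t/(4\theta)\le2\max\{t,d\}/\theta$.

Let $k_j=t/2^j$. For $1\le j\le j(t)$ we have $k_j\ge T$, so Lemma B.2 yields

$$\|\bar y_{I_j}\|_2^2\le5\max\{k_j,d\}/\theta\qquad\text{for }0\le j\le j(t).\tag{7}$$

**Step 1: halving.** We show by induction that, for $j\le j(t)$ and all $y\in\mathcal Y$,

$$\big|\,\|y\|_{w^j,t}-\|y\|_{(t)}\big|\le2j\eta t.\tag{8}$$

The case $j=0$ is immediate. If (8) holds for $j$, then $\|y\|_{w^j,t}\le t$. The minimizer in (1) is then at most $1$, and consequently

$$\|(y-\bar y)_{J_j}\|_1\le k_j.\tag{9}$$

Let $j<j(t)$. By (7), $\sum_i\omega_i\bar y_i^2\le5k_j+D\le6k_j$. The next subsampling step is independent of $K_j$. So Lemma D.2 applies with $k=k_j$, $\lambda_i=2\cdot\mathbf 1[i\in I_{j+1}]$ and $\mu=1$.

Let $G(s)$ and $G'(s)$ be the expressions minimized in (1) for $w^j$ and $w^{j+1}$. They differ only in that $2^jf_s$ is replaced by $2^jf^\lambda_s$.

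- At the minimizer $s$ of $G$, part 2) gives $G'(s+\eta)\le G(s)+2\eta t$.
- For every $s\le1$, part 1) gives $G'(s)\ge\min\{G(s+\eta),t\}-2\eta t$.
- For $s>1$, we have $G'(s)>t$.

Since $\min G\le t$, these bounds prove (8) for $j+1$.

**Step 2: perturbation of the selected rows.** Fix $j<j(t)$ and condition on the buckets of $I_j\setminus U_j$ in the second CountSketch. In one repetition, at most $D$ buckets are used as estimates. The rows of $U_j$ that fall into them form a random subset $Z$ of rate $\gamma\le D/r\le\theta\eta$.

Split $y=(y-y^\circ)+y^\circ$, where $y^\circ$ is $y$ clipped to $[-2,2]$. By (9) and part 2) of Lemma D.2, with $\lambda=\mathbf 1_Z$ and $s=1$,

$$\|(y-y^\circ)_Z\|_1\le2\eta k_j.$$

By Lemma B.2, inequality (7) and $D\le\eta k_j$,

$$\|y^\circ_Z\|_2^2\le4\|\bar y_Z\|_2^2\lesssim\eta k_j.$$

Now condition on all bucket assignments. The total absolute noise caused by $y^\circ_Z$ is a maximum of at most $2^D$ Rademacher sums. Each has variance $\|y^\circ_Z\|_2^2$.

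Since $\|y\|_\infty\le n$ on $\mathcal Y$, this set has a $1/n$-net in the maximum norm with $n^{O(d)}$ points. Hoeffding's inequality bounds all the Rademacher sums on this net w.h.p. by $O(\sqrt{D\eta k_j})=O(\eta k_j)$. Passing to the net costs at most $1\le\eta k_j$.

Summing over $O(L)$ repetitions and at most $L$ levels gives

$$\sum_{j<j(t)}2^j\sum_{i\in K_j}|(\hat a_i-a_i)x|\lesssim\eta L^2t.\tag{10}$$

**Step 3: noise from the clipped vector.** From now on, let $j=j(t)$, $J=J_j$ and $k=\lceil k_j\rceil\le3T$. Let $\mathcal B=\{\bar y_C:y\in\mathcal Y\}$. This set is independent of the matrix $S$ at level $j$. By (7), $\operatorname{rad}(\mathcal B)^2\le15T/\theta\le h$.

Clipping is a contraction. By the Sudakov–Fernique inequality, $\mathrm w(\mathcal B)$ is therefore at most $\mathbb E\sup_{y\in\mathcal Y}\langle P_Cg,y_C\rangle$, where $P_C$ projects onto $\operatorname{col}(A_C)$. Since $C$ is $\theta$-flat and $P_C$ has rank at most $d$,

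$$\mathbb E\|P_Cg\|_\infty\lesssim\sqrt{\theta L},\qquad\mathbb E\|P_Cg\|_2\le\sqrt d.$$

We distinguish two cases.

- If $t\ge d$, then $k\ge d$. Split $y=(y-\bar y)+\bar y$. By (7) and (9), $\mathrm w(\mathcal B)\lesssim k\sqrt{\theta L}+\sqrt{kR}$.
- If $t<d$, then $j=0$, $k=t$ and $m=R$. Split $y$ into its $R$ largest coordinates and the rest. By (6), $\mathrm w(\mathcal B)\lesssim\sqrt{LRk}$.

In both cases $\mathrm w(\mathcal B)\lesssim\sqrt{Lhk}$. Part 2) of Lemma C.2 now gives

$$\|E\bar y_J\|_{[k]}\le\eta k+O\big(k\sqrt{Lh/r}\big)\le2\eta k.\tag{11}$$

**Step 4: the correction.** Let $u=(y-\bar y)_J$. For $z\in\mathbb R^J$, let $e=E(y_J-z)$ and $\rho=\rho(x,z)$. The columns of $E$ outside $J$ vanish, so $\rho=y_J-z+e$. Thus

$$\hat y_J=y_J+e,\qquad u-z=\rho-e-\bar y_J,\qquad e=E\bar y_J+E(u-z).$$

Use (9), (11) and part 1) of Lemma C.2. They give

$$\|e\|_{[k]}\le2\eta k+\eta\big(\|\rho\|_{[k]}+\|e\|_{[k]}+k\big)+\eta\big(k+\|z\|_1\big).$$

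After rearranging,

$$\|e\|_{[k]}\le8\eta k+2\eta\big(\|z\|_1+\|\rho\|_{[k]}\big).$$

Adding $e$ on $J$ changes $\|\cdot\|_{w^j,t}$ by at most $2^j\|e\|_{[k]}$, and $2^jk\le2t$. So for every $z$, the penalty in (2) pays for this change up to $O(\eta t)$. With (8) and (10), we obtain

$$F_t(x)\ge\|y\|_{(t)}-O(\eta L^2t).$$

For the upper bound, take $z=u$. Then $\|e\|_{[k]}\le2\eta k$, $\|z\|_1\le k$ and $\|\rho\|_{[k]}\le2k$. Hence $F_t(x)\le\|y\|_{(t)}+O(\eta L^2t)$.

For small $c_1$, the error is at most $\varepsilon t/2=\varepsilon W_t(y)$. A union bound over $t$ completes the proof. ∎

## E Application to symmetric norms and $\ell_p$ coresets

### Proof of Theorem 3.1

If $R>n$, store $A$. Otherwise apply Theorem 2.1 with accuracy $\varepsilon'=\varepsilon/(3\sqrt L(L+1))$.

Let $R_X(d)<R$ and $k\ge\max\{t,R\}$. The minimum in Definition 1.1 cannot equal $k$, so its second term is below $R$. This implies

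$$\frac{\sqrt{\theta t}}{\phi(k)}\le\frac t{\phi(t)\sqrt k}.$$

Let $y^*$ be the non-increasing rearrangement of $|y|$. By (4), $y_k^*\le\|y\|_{(k)}/k\le\|y\|_X/\phi(k)$. Therefore

$$W_t(y)\le\frac t{\phi(t)}\|y\|_X\Big(2+\Big(\sum_{m<k\le n}\frac1k\Big)^{1/2}\Big)\le3\sqrt L\,\frac t{\phi(t)}\|y\|_X.$$

Define $\psi_i=3\sqrt L\,\varepsilon'\|y\|_X/\phi(i)$. This vector is non-increasing, and

$$\big|F_t(x)-\|y\|_{(t)}\big|\le\psi_1+\dots+\psi_t\qquad\text{for all }t.$$

Each dyadic block of $(1/\phi(i))_i$ has norm at most $1$. There are at most $L+1$ blocks, so $\|\psi\|_X\le\varepsilon\|y\|_X$.

The vector $y^*+\psi$ is feasible in (3), which gives $F_X(x)\le(1+\varepsilon)\|y\|_X$. Conversely, every feasible $z$ satisfies $\|y\|_{(t)}\le\|z+\psi\|_{(t)}$ for all $t$. Ky Fan's theorem gives $\|z\|_X\ge(1-\varepsilon)\|y\|_X$.

For regression, sketch $[A,b]$ and note that $R_X(d+1)\le2R_X(d)$. Any solution of the sketched linear system has $F_X(x,-1)=0$ and is therefore exact.

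If there is no such solution, the optimum is positive. The norm is within a factor $n$ of $\phi(1)\|\cdot\|_2$. By Cramer's rule, the optimum is then at least $n^{-O(d)}\phi(1)$, and it is attained within radius $n^{O(d)}$. So the ellipsoid method minimizes $F_X(x,-1)$ over this ball to relative accuracy $\varepsilon$ in polynomial time. Rescale $\varepsilon$ by a constant. ∎

### Proof of Theorem 3.2

Constants may depend on $p$. Take $R=\lceil dn^{1-2/p}\rceil$ and $\nu=(c_3dL/\beta)^{1-p/2}$. Then $D=(c_3dL/\beta)^{p/2}$ and $\nu=D^{2/p-1}$.

If $r\ge n$, store $A$ and go to the last paragraph of the proof. Otherwise $\nu\ge n^{2/p-1}\ge\theta$, so Lemma D.1 applies. At each level, Hölder's inequality gives

$$\theta\|A_Cx\|_2^2\le\|A_Jx\|_p^2,\qquad\|x\|_M^2\le2\|A_Jx\|_p^2.$$

**Halving.** Consider the vectors $y=Ax$ with $\|y_J\|_p\le1$. They satisfy $\|y_U\|_\infty\le3\sqrt\beta$. By the dual Sudakov inequality, they have $\delta$-nets of size $\exp(O(L\beta/\delta^2))$ in this seminorm, which we may choose inside the set.

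If two such vectors are at distance $\delta$, their coordinatewise $p$-th absolute powers on $U$ are at Euclidean distance at most $2p\delta$. Here we use $2p-2\ge p$.

Chain as in Lemma D.2, down to $\delta=n^{-2}$. Each of the $O(L)$ scales contributes $O(\sqrt{L\beta})$, and rounding contributes $O(1/n)$. So w.h.p., for all $y=Ax$,

$$\sum_iw^{j+1}_i|y_i|^p=(1\pm O(\eta))\sum_iw^j_i|y_i|^p.$$

W.h.p. $I_{12L}$ is empty. The true rows in the sets $K_j$, with weights $2^j$, thus form a $(1\pm O(\eta L))$-coreset. Moreover, $2^j\|y_{J_j}\|_p^p\le2\|y\|_p^p$ for every $j$.

**Perturbation.** Represent $i\in K_j$ by the row $\tilde a_i$ from level $j$. Apply (5) to the set $Q$ of the $k$ largest entries of $(\tilde A-A)_Kx$. The $k$-th largest entry is at most

$$\Big(\eta k^{-1/p}+O\Big(\sqrt{\frac{d/k+L}{r\theta}}\Big)\Big)\|y_J\|_p\le2\eta k^{-1/p}\|y_J\|_p.$$

The last step uses $d/k+L\le(d+LD^{2/p})k^{-2/p}$ for $k\le D$, and the choice of $r$. Summing over $k$ and over the levels,

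$$\sum_j2^j\|(\tilde A-A)_{K_j}x\|_p^p\lesssim\eta^pL^2\|y\|_p^p.$$

By the triangle inequality, the at most $12LD$ perturbed rows form a $(1\pm\varepsilon/3)$-coreset.

Finally, Lewis weight sampling reduces any explicit weighted matrix, in polynomial time, to a $(1\pm\varepsilon/3)$-coreset with $\tilde O(d^{p/2}/\varepsilon^2)$ rows (Woodruff and Yasuda, 2023). Apply it to the rows obtained. ∎

## F Proof of the lower bound

We prove Theorem 3.3. Let the algorithm use $s$ bits, and let $(t,k)$ attain $R=R_X(d)$. We may assume $\kappa\le n$, since the bound is trivial otherwise. Let $c_0$ be a large constant.

**The case $R\le c_0d$.** It suffices to show $s=\Omega(d^2)$, which is trivial for $d=1$. Let $B\in\{0,1\}^{d\times d}$ be supported on its upper right $\lfloor d/2\rfloor\times\lfloor d/2\rfloor$ block. Insert $A=\mathrm{Id}+B$, padded with zero rows, and then insert $b=e_c$.

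The optimum is zero, so the algorithm must return $e_c-Be_c$. This solves the Index problem on $\lfloor d/2\rfloor^2$ bits, whose one-way communication complexity is $\Omega(d^2)$.

**The hard instance.** Now let $R>c_0d$. Then $k>c_0d$ and $t\le k/2$. Put

$$\tau=\max\Big\{\frac{\phi(k)}{\phi(t)},\sqrt{\frac dt}\Big\},\qquad\Lambda=c_0\kappa\sqrt L,\qquad\Delta=\lceil82\Lambda\tau\rceil,$$

so that $R=dk/(t\tau^2)$. Draw three independent objects:

- $G\in\mathbb Z^{k\times d}$, each entry being a sum of $4d$ independent fair bits minus $2d$;
- $u$, uniform in $\{\pm1\}^d$;
- $v$, uniform among the vectors in $\{0,\pm1\}^k$ with $t$ non-zero entries.

The instance is $A=G+\Delta vu^\top$ and $b=\Delta v$, padded with zero rows.

To stream it, draw $Z$ uniformly from $\{0,\dots,N-1\}^{k\times d}$, where $N$ is a large power of $n$. Insert $Z$, subtract $Y=(Z-A)\bmod N$, and insert $b$. With probability at least $0.99$ we have $Z-Y=A$.

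Fix the algorithm's coins by averaging. Let $\Pi$ be its state after reading $Z$. Its output $\hat x$ is a function of $V=(\Pi,Y,v)$. We bound the mutual information $I(u;V)$, in nats, from both sides.

**Lemma F.1.** $I(u;V)=\Omega(d/\Lambda^2)$.

*Proof.* Let $g_i$ be the rows of $G$. Each of the following events has probability at least $0.99$:

$$\|Gu/d\|_\infty\le c_0\sqrt L,\qquad\|G^\top v\|_2\le10d\sqrt t,\qquad\sum_{i:v_i=0}|g_ix|\ge\frac{k\sqrt d}4\|x\|_2\ \text{ for all }x.$$

The first follows from Hoeffding's inequality and the second from Markov's inequality.

For the third, let $\|x\|_2=1$. By Khintchine's inequality, the sum has mean at least $(k/2)\sqrt{d/2}$. By symmetrization and contraction, its largest deviation from the mean over the unit sphere has expectation at most $4d\sqrt k$. Markov's inequality and $k>c_0d$ give the claim.

By the first event, $x=u/d$ has cost at most $c_0\sqrt L\,\phi(k)$. A correct output therefore has cost at most $\Lambda\phi(k)$.

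Apply (4) with $k$ coordinates. The third event gives $\sqrt d\,\|\hat x\|_2\le4\Lambda$. Apply (4) with $t$ coordinates. It gives $|\langle v,A\hat x-b\rangle|/t\le\Lambda\tau$. Together with the second event,

$$\Delta\,|\langle u,\hat x\rangle-1|\le\Lambda\tau+\frac{|v^\top G\hat x|}t\le\Lambda\tau+40\Lambda\sqrt{d/t}\le41\Lambda\tau.$$

Thus $\langle u,\hat x\rangle\ge1/2$. So with probability at least $2/3-0.04>0.6$,

$$\hat x\ne0\qquad\text{and}\qquad\langle u,\hat x\rangle\ge\frac{\sqrt d\,\|\hat x\|_2}{8\Lambda}.$$

If $u$ and $V$ were independent, this event would have probability at most $\pi_0=\min\{1/2,\ e^{-d/(128\Lambda^2)}\}$. By data processing, $I(u;V)$ is at least the binary divergence $\mathrm{kl}(0.6\,\|\,\pi_0)$. This divergence is at least a positive constant and at least $0.6\ln(1/\pi_0)-\ln2$. It is therefore $\Omega(d/\Lambda^2)$. ∎

**Lemma F.2.** $I(u;V)\le4\Delta^2ts/(kd)$.

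*Proof.* Write $\mathrm{Hel}(p_0,p_1)=\sum(\sqrt{p_0}-\sqrt{p_1})^2$. If a fair bit selects between $p_0$ and $p_1$, its mutual information with the sample lies between $\mathrm{Hel}(p_0,p_1)/4$ and $\mathrm{Hel}(p_0,p_1)$. Both bounds follow by applying $\mathrm{Hel}\le\mathrm{KL}\le\chi^2$ to each of the two laws and their average.

Let $Y^0=(Z-G)\bmod N$, and let $\mathsf p$ be the joint law of $(\Pi,Y^0)$. For $B\in\mathbb Z_N^{k\times d}$, let $\mathcal E(B)$ be the value of $\mathrm{Hel}$ between $\mathsf p$ and its translate by $B$ in the second coordinate. We need three properties of $\mathcal E$.

*Multiples.* The triangle inequality for $\sqrt{\mathrm{Hel}}$ gives $\mathcal E(aB)\le a^2\mathcal E(B)$ for every integer $a$.

*Random signs.* By Parseval's identity, $\mathcal E(B)$ is a non-negative combination of the functions $1-\operatorname{Re}\chi(B)$, where $\chi$ ranges over the characters. Also, $1-\prod_i\alpha_i\le\sum_i(1-\alpha_i)$ for $\alpha_i\in[-1,1]$. So for independent uniform signs,

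$$\mathbb E\,\mathcal E\Big(\sum_i\pm B_i\Big)\le\sum_i\mathcal E(B_i).$$

*Single entries.* Consider one of the $4d$ bits $\zeta$ that make up $G_{ic}$. The laws $p_0,p_1$ of $(\Pi,Y^0)$ given $\zeta$ are translates of each other by $e_ie_c^\top$, and $\mathsf p$ is their average. Joint convexity of $\mathrm{Hel}$ gives

$$\mathcal E(e_ie_c^\top)\le\mathrm{Hel}(p_0,p_1)\le4I(\zeta;\Pi,Y^0).$$

The bits are mutually independent, and $Y^0$ is independent of their whole collection. Hence the sum of $I(\zeta;\Pi,Y^0)$ over all bits is at most the entropy of $\Pi$, which is at most $s$. It follows that

$$\sum_{i,c}\mathcal E(e_ie_c^\top)\le s/d.$$

We now combine these properties. Given $(u,v)$, the law of $(\Pi,Y)$ is $\mathsf p$ translated by $-\Delta vu^\top$. Flipping $u_c$ changes this translation by $\pm2\Delta ve_c^\top$. The coordinates of $u$ are independent of each other and of $v$. Therefore

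$$I(u;V)\le\sum_cI\big(u_c;\Pi,Y\mid v,(u_{c'})_{c'\ne c}\big)\le\sum_c\mathbb E_v\,\mathcal E(2\Delta ve_c^\top)\le4\Delta^2\,\frac tk\sum_{i,c}\mathcal E(e_ie_c^\top)\le\frac{4\Delta^2ts}{kd}.$$

This proves the lemma. ∎

Since $\Delta=O(\Lambda\tau)$, the two lemmas give

$$s=\Omega\Big(\frac{d^2k}{t\tau^2\Lambda^4}\Big)=\Omega\Big(\frac{dR}{\kappa^4L^2}\Big).$$

The factor $\sqrt L$ in $\Lambda$ was used only to bound the cost of $u/d$. For $\ell_p$ with fixed $p$, the inequalities of Khintchine and Markov give $\|Gu/d\|_p=O_p(k^{1/p})$ with probability at least $0.99$. In that case we may take $\Lambda=O_p(\kappa)$, which removes the factor $L^2$. ∎
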